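\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Psymb}{\mathbb{P}}
\newcommand{\Pn}{\widehat{\mathbb{P}}_n}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\MAE}{MAE}
\DeclareMathOperator{\DPviol}{DP-viol}
\DeclareMathOperator{\EOviol}{EO-viol}
\DeclareMathOperator{\Fairviol}{Fair-viol}

\title{A Simple Proof of Generalization for Pairwise Fair Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the generalization theorem of Kleindessner, Samadi, Zafar, Kenthapadi and Russell for fair ordinal regression. The proof uses no VC dimension and no covering or packing numbers. One deterministic inequality reduces both pairwise fairness notions to uniform convergence over halfspaces, which we prove directly, without a logarithmic factor, by fitting minimum-norm separators to random subsamples. The resulting bounds are stronger than the original ones. The fairness bounds lose their polynomial dependence on the number of labels, and the error bound loses a factor $\sqrt{\ln n}$.
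\end{abstract}

\section{INTRODUCTION}\label{sec_intro}

Many automated decisions about people are grades on an ordered scale, such as credit ratings or risk levels. Making such a predictor fair on its training data is useful only if it stays fair, and accurate, on new data. \citet{kleindessner2022} proved that this is the case for linear threshold models with $k$ labels. Their Theorem~1 bounds the mean absolute error (MAE) and the violation of pairwise demographic parity (DP). Their appendix states a corresponding bound for pairwise equal opportunity (EO) and omits the details of its proof.

Their argument rests on four substantial results. The error bound combines a covering number estimate for linear functions \citep[Theorem~4]{zhang2002} with a margin theorem for ordinal regression \citep[Theorem~7]{agarwal2008}. The fairness bound expands a pairwise probability into $\binom k2$ products of probabilities of slabs, bounds the VC dimension of slabs \citep{blumer1989}, and invokes the sharp form of the fundamental theorem of statistical learning \citep[Theorem~6.8]{shalev2014}. The last result carries the main difficulty. The fairness bound has rate $\sqrt{d/n}$ in dimension $d$, whereas a union bound over all labelings of the sample costs an extra logarithm.

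We prove the whole theorem without any of these four results. Our \textbf{contributions} are the following:

\begin{itemize}[leftmargin=*]
\item We bound the Rademacher average of halfspaces by $7\sqrt{(d+1)/n}$ in about half a page (Sec.~\ref{sec_halfspaces}). The only geometric input is that a minimum-norm separator is determined by $d+1$ points.

\item We reduce pairwise DP and pairwise EO to halfspaces by a single argument (Sec.~\ref{sec_pairs}). It needs neither slabs nor a sum over predicted labels, and it removes the factors $k^2$ and $k^4$ from the two fairness bounds.

\item Together with the standard contraction argument for the MAE, this gives explicit bounds for every sample size. They imply the theorem of \citeauthor{kleindessner2022}, including its EO version, with constant $M=85$ (Sec.~\ref{sec_guarantees}).
\end{itemize}

\section{SETUP \& FAIRNESS NOTIONS}\label{sec_setup}

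\paragraph{Threshold Models}
Let $d\geq1$, $k\geq2$, and let $\A$ be a finite set of protected groups. The training data $\D=((x_i,y_i,a_i))_{i=1}^n$ are drawn i.i.d.\ from a distribution $\Psymb$ on $\R^d\times[k]\times\A$, and $\Pn$ is their empirical distribution. A \emph{threshold model} has a score $s(x)=w\cdot x$ and real thresholds $\theta_1\leq\dots\leq\theta_{k-1}$, and it predicts
\[
f(x)=1+\sum_{j=1}^{k-1}\ind\{w\cdot x>\theta_j\}.
\]
Put $y^j=+1$ if $y>j$ and $y^j=-1$ otherwise. The error and the empirical $\gamma$-margin loss are
\[
\MAE(f;\Psymb)=\Ex|f(x)-y|,\qquad
\widehat L^\gamma_\D(s,\boldsymbol\theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^{k-1}\ind\{y_i^j(w\cdot x_i-\theta_j)\leq\gamma\}.
\]
We write $\Hs$ for the family of all halfspaces $\{x:w\cdot x>\theta\}$ and $\{x:w\cdot x\geq\theta\}$ with $w\in\R^d$ and $\theta\in\R$. It contains $\emptyset$ and $\R^d$ and is closed under complements. Norms are Euclidean and logarithms are natural.

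\subsection{Pairwise Fairness Notions}\label{sec_notions}

For independent draws $(x_1,y_1,a_1)$ and $(x_2,y_2,a_2)$ from $\Psymb$, let
\[
\DPviol(f;\Psymb)=\max_{\tilde a,\hat a\in\A}\Big|\Psymb[f(x_1)>f(x_2)\mid a_1=\tilde a,a_2=\hat a]-\Psymb[f(x_1)>f(x_2)\mid a_1=\hat a,a_2=\tilde a]\Big|.
\]
Adding the condition $y_1>y_2$ to both probabilities defines $\EOviol(f;\Psymb)$. These are the definitions of \citet{kleindessner2022}, with the two draws swapped in the second term. We write $\Fairviol$ for either quantity, and $\Fairviol(f;\D)$ for its value under $\Pn$. A probability conditioned on a null event may be given any value in $[0,1]$.

To treat both notions at once, we assign each datapoint to a \emph{cell}: its group $a$ in the case of DP, and the pair $(y,a)$ in the case of EO. Let $\mathcal C$ be the set of cells, so that $\mathcal C=\A$ or $\mathcal C=[k]\times\A$. Let $p_c$ and $\hat p_c$ be the masses of cell $c$ under $\Psymb$ and $\Pn$. If $c_1,c_2$ are the cells of the two draws, then every probability in the definition of $\Fairviol$ has the form
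\begin{equation}\label{eq_T}
\Psymb[f(x_1)>f(x_2)\mid(c_1,c_2)\in T]\qquad\text{with }\emptyset\neq T\subseteq\mathcal C^2.
\end{equation}

\subsection{Standard Tools}\label{sec_tools}

We cite three general-purpose facts.

\begin{itemize}[leftmargin=*]
\item \textbf{Helly's theorem} \citep{helly1923}. If a finite family of at least $q+1$ convex sets in $\R^q$ has empty intersection, then so do some $q+1$ of its members.

\item \textbf{McDiarmid's inequality} \citep{mcdiarmid1989}. Let $\Phi$ be a function of $n$ independent variables that changes by at most $1/n$ when one variable is changed. For $t>0$, we have $\Phi\leq\Ex\Phi+\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$.

\item \textbf{Chernoff's bound} \citep[e.g.,][]{mitzenmacher2005}. If $X$ is binomial and $0<\eta<1$, then $|X-\Ex X|\leq\eta\,\Ex X$ with probability at least $1-2\exp(-\eta^2\Ex X/3)$.
\end{itemize}

Throughout, $\sigma$ is uniform on $\{-1,1\}^n$. The next lemma is well known \citep{koltchinskii2002,bartlett2002}, and we include its short proof.\footnote{All suprema in this paper can be restricted to countable subclasses, so they are measurable.}

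\begin{lemma}[Symmetrization]\label{lem_sym}
Let $\mathcal G$ be a class of $[0,1]$-valued functions such that $\Ex_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)\leq b\sqrt n$ for all points $z_1,\dots,z_n$. Then for i.i.d.\ $z_1,\dots,z_n$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{g\in\mathcal G}\Big(\Ex g-\frac1n\sum_{i=1}^ng(z_i)\Big)\leq\frac{2b+\sqrt{t/2}}{\sqrt n}.
\]
\end{lemma}

\section{GENERALIZATION OF A FAIR MODEL}\label{sec_main}

We first treat halfspaces, then pass to pairs of datapoints, and finally state the guarantees. Appendix~\ref{app_proofs} contains complete proofs.

\subsection{Uniform Convergence for Halfspaces}\label{sec_halfspaces}

We start from a classical consequence of Helly's theorem.

\begin{lemma}[Few constraints determine the minimizer]\label{lem_basis}
Let $K_1,\dots,K_m\subseteq\R^q$, with $m\geq q$, be closed convex sets with a common point. For $I\subseteq[m]$, let $v_I$ be the unique point of least norm in $\bigcap_{l\in I}K_l$. There is a set $B\subseteq[m]$ of size $q$ such that $v_I=v_{[m]}$ whenever $I\supseteq B$.
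\end{lemma}

Label $n$ points by a halfspace, and fit a minimum-norm separator to $4^j(d+1)$ of them, chosen at random. Lemma~\ref{lem_basis} shows both that the fit mislabels at most a $4^{-j}$ fraction of the points on average, and that a given subsample admits only $e^{O(jd)}$ different fits. Summing the differences of successive fits gives the following bound.

\begin{proposition}[Rademacher average of halfspaces]\label{prop_half}
For all $x_1,\dots,x_n\in\R^d$,
\[
\Ex_\sigma\max_{H\in\Hs}\sum_{i=1}^n\sigma_i\ind\{x_i\in H\}\leq7\sqrt{(d+1)n}.
\]
\end{proposition}

The proof is short because it approximates only the halfspace that attains the maximum, and only in expectation. We never need a subsample or a cover that works for all halfspaces at once.

\subsection{From Halfspaces to Pairwise Fairness}\label{sec_pairs}

If one of $x_1,x_2$ is fixed, the event $f(x_1)>f(x_2)$ says that the other lies in a halfspace, whatever the value of $k$. We can therefore replace $\Psymb$ by $\Pn$ one draw at a time.

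\begin{proposition}[Reduction to halfspaces]\label{prop_pairs}
Let $0<\varepsilon<1$, let all $p_c$ be positive, and suppose that
\begin{equation}\label{eq_rel}
\big|\Pn[x\in H,\ \text{cell }c]-\Psymb[x\in H,\ \text{cell }c]\big|\leq\varepsilon p_c\qquad\text{for all }H\in\Hs,\ c\in\mathcal C.
\end{equation}
Then $|\Fairviol(f;\Psymb)-\Fairviol(f;\D)|\leq12\varepsilon$ for every threshold model $f$.
\end{proposition}

\subsection{Generalization Guarantees}\label{sec_guarantees}

\begin{theorem}[Explicit generalization bounds]\label{thm_main}
Let $n\geq1$ and $t>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $R,\nu,\gamma>0$, put $\rho=R\sqrt\nu/\gamma$, and suppose that $\|x\|\leq R$ almost surely. With probability at least $1-e^{-t}$, every threshold model with $\|w\|^2\leq\nu$ satisfies
\[
\MAE(f;\Psymb)\leq\widehat L^\gamma_\D(s,\boldsymbol\theta)+(k-1)\,\frac{4\rho+2+\sqrt{t/2}}{\sqrt n}.
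\]
\item For either fairness notion, suppose that $p_c\geq\beta>0$ for all its cells. With probability at least $1-3|\mathcal C|e^{-t}$, every threshold model satisfies
\[
|\Fairviol(f;\Psymb)-\Fairviol(f;\D)|\leq240\sqrt{\frac{d+1+t}{n\beta}}.
\]
\end{enumerate}
\end{theorem}

For both notions, the assumption $p_c\geq\beta$ is the one made by \citeauthor{kleindessner2022} Their learning procedure returns a threshold model with $\|w\|^2\leq\nu$, so the following corollary contains their theorem.

\begin{corollary}[Theorem~1 of \citealp{kleindessner2022}, and its EO version]\label{cor_source}
Make the assumptions of both parts of Theorem~\ref{thm_main}. Let $M=85$ and $0<\delta<1$. Put $u=\ln(4|\A|/\delta)$ for DP and $u=\ln(M|\A|^2k/\delta)$ for EO. Let $n$ be so large that
\begin{equation}\label{eq_large}
n\beta>2u\qquad\text{and}\qquad\rho^2(\ln n-1)\geq\ln(1/\rho),
\end{equation}
and set
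\[
\Gamma=\sqrt{\frac{d+u}{\big(1-\sqrt{2u/(n\beta)}\big)\,n\beta}}.
\]
With probability at least $1-\delta$, every threshold model with $\|w\|^2\leq\nu$ satisfies
\[
\MAE(f;\Psymb)\leq\widehat L^\gamma_\D(s,\boldsymbol\theta)+(k-1)\sqrt{\frac Mn\left(\frac{R^2\nu}{\gamma^2}\ln n+\ln\frac{2(k-1)R\sqrt\nu}{\gamma\delta}\right)}
\]
and, for the respective notion,
\begin{align*}
|\DPviol(f;\Psymb)-\DPviol(f;\D)|&\leq Mk^2\,\Gamma,\\
|\EOviol(f;\Psymb)-\EOviol(f;\D)|&\leq Mk^4\,\Gamma+\frac M{\beta^2}\sqrt{\frac u{2n}}.
\end{align*}
\end{corollary}

The original statement leaves the required sample size unspecified. In \eqref{eq_large}, the first condition says only that $\Gamma$ is defined. The second holds for all $n\geq3$ if $\rho\geq1$. For small $\rho$ some such condition is necessary, since otherwise the radicand in the MAE bound can be negative.

\subsection{Limitations of the Argument}\label{sec_limits}

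\begin{itemize}[leftmargin=*]
\item Proposition~\ref{prop_half} uses convexity. Unlike the results it replaces, it does not cover arbitrary VC classes.
\item Its proof sums over scales, so it is still a form of chaining. What it removes is the combinatorial and metric entropy theory on which chaining usually relies.
\item We chose constants to keep the arithmetic easy, and the factor $240$ is too large to be informative on small datasets.
\end{itemize}

\section{RELATED WORK}\label{sec_related}

\paragraph{Uniform Convergence Without a Logarithm}
The order of the bound in Proposition~\ref{prop_half} is classical. The usual proof computes the VC dimension, applies the Sauer--Shelah lemma, derives a packing bound \citep{dudley1978,haussler1995}, and chains over the resulting covers; see \citet{devroye2001}. The most elementary treatment we know is by \citet{csikos2022}. Starting from a bound on the growth function, they prove uniform convergence with a logarithm, deduce a packing bound, and remove the logarithm by chaining. \citet{hanneke2026} recently gave a new proof of a packing bound. These arguments are more general than ours. For halfspaces, Lemma~\ref{lem_basis} replaces every stage before the final summation.

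\paragraph{Compression and Random Chains}
The ingredients of our proof of Proposition~\ref{prop_half} are known. The leave-one-out bound for minimum-norm separators is due to \citet{vapnik1974}. Lemma~\ref{lem_basis} and its use with random constraints are standard in optimization \citep{clarkson1995,calafiore2005}. Counting predictors by the points that determine them is the idea of sample compression \citep{littlestone1986}, and \citet{bousquet2020} use stable compression to remove a logarithm in the realizable setting. Chains of random approximations appear in \citet{alon2021}, for Littlestone classes, and in \citet{zhou2022}, for information-theoretic bounds. Our contribution is to combine these ideas into a direct proof, which we have not seen elsewhere.

\paragraph{Ordinal Regression and Pairwise Fairness}
Writing the absolute error as a sum of $k-1$ binary errors is standard \citep{li2006,agarwal2008}. Theorem~\ref{thm_main}(a) applies the margin argument of \citet{koltchinskii2002} and \citet{bartlett2002} to this sum, with the contraction principle \citep{ledoux1991} proved as in \citet{meir2003}. We claim no new technique for that part. \citet{vogel2021} prove generalization under pairwise fairness constraints in bipartite ranking, using VC-major classes and $U$-statistics. Proposition~\ref{prop_pairs} instead adapts the idea of \citet{birnbaum1958} of controlling a Mann--Whitney statistic by two Kolmogorov distances.

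\section{DISCUSSION \& FUTURE WORK}\label{sec_discussion}

The fairness guarantees of \citet{kleindessner2022} follow from two observations: comparing against a fixed datapoint is a halfspace test, and a minimum-norm separator is determined by $d+1$ points. The first holds for every nondecreasing function of $w\cdot x$, so Theorem~\ref{thm_main}(b) also applies to the scoring function itself. It would be interesting to know whether Proposition~\ref{prop_half} has an equally short proof that uses only one scale, and what its best constant is.

\begin{thebibliography}{99}\small

\bibitem[Agarwal(2008)]{agarwal2008}
S.~Agarwal. Generalization bounds for some ordinal regression algorithms. In \emph{ALT}, 2008.

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

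\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.

\bibitem[Birnbaum and McCarty(1958)]{birnbaum1958}
Z.~W. Birnbaum and R.~C. McCarty. A distribution-free upper confidence bound for $\Pr\{Y<X\}$, based on independent samples of $X$ and $Y$. \emph{Ann. Math. Statist.}, 29, 1958.

\bibitem[Blumer et~al.(1989)]{blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Calafiore and Campi(2005)]{calafiore2005}
G.~Calafiore and M.~Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Math. Program.}, 102, 2005.

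\bibitem[Clarkson(1995)]{clarkson1995}
K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem[Csik\'os and Mustafa(2022)]{csikos2022}
M.~Csik\'os and N.~Mustafa. Optimal approximations made easy. \emph{Inform. Process. Lett.}, 2022. arXiv:2008.08970.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dudley(1978)]{dudley1978}
R.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

\bibitem[Hanneke and Shaeiri(2026)]{hanneke2026}
S.~Hanneke and A.~Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

\bibitem[Haussler(1995)]{haussler1995}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.

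\bibitem[Helly(1923)]{helly1923}
E.~Helly. \"Uber Mengen konvexer K\"orper mit gemeinschaftlichen Punkten. \emph{Jahresber. Deutsch. Math.-Verein.}, 32, 1923.

\bibitem[Kleindessner et~al.(2022)]{kleindessner2022}
M.~Kleindessner, S.~Samadi, M.~B. Zafar, K.~Kenthapadi, and C.~Russell. Pairwise fairness for ordinal regression. In \emph{AISTATS}, 2022. arXiv:2105.03153.

\bibitem[Koltchinskii and Panchenko(2002)]{koltchinskii2002}
V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.}, 30, 2002.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Lin(2006)]{li2006}
L.~Li and H.-T. Lin. Ordinal regression by extended binary classification. In \emph{NIPS}, 2006.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
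N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.

\bibitem[Mitzenmacher and Upfal(2005)]{mitzenmacher2005}
M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Vapnik and Chervonenkis(1974)]{vapnik1974}
V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.

\bibitem[Vogel et~al.(2021)]{vogel2021}
R.~Vogel, A.~Bellet, and S.~Cl\'emen\c{c}on. Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints. In \emph{AISTATS}, 2021.

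\bibitem[Zhang(2002)]{zhang2002}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2, 2002.

\bibitem[Zhou et~al.(2022)]{zhou2022}
R.~Zhou, C.~Tian, and T.~Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. In \emph{ISIT}, 2022.

\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

\section{PROOFS}\label{app_proofs}

\subsection{Proof of Lemma~\ref{lem_sym}}

Call the supremum $\Phi$, and let $(z_i')$ be an independent copy of the sample. By Jensen's inequality, and because swapping $z_i$ with $z_i'$ preserves the joint distribution,
\[
n\,\Ex\Phi\leq\Ex\sup_g\sum_i\big(g(z_i')-g(z_i)\big)=\Ex\sup_g\sum_i\sigma_i\big(g(z_i')-g(z_i)\big)\leq2b\sqrt n.
\]
Changing one $z_i$ changes $\Phi$ by at most $1/n$, so McDiarmid's inequality gives the claim. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem_basis}}

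The sets $K_1,\dots,K_m$ and the open ball $\{v:\|v\|<\|v_{[m]}\|\}$ have no common point. By Helly's theorem, some $q+1$ of these sets have none. The ball is one of them, because the $K_l$ intersect. Let $B$ index the other $q$. If $I\supseteq B$, then $\bigcap_{l\in I}K_l$ contains $v_{[m]}$ and no point of smaller norm, so $v_I=v_{[m]}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop_half}}

Put $q=d+1$. For each $\sigma$ fix a maximizing $H$, and let $h=h(\sigma)\in\{0,1\}^n$ have entries $h_i=\ind\{x_i\in H\}$. We have to bound $\Ex[\sigma\cdot h]$. The sets
\[
K_i=\{v\in\R^q:(2h_i-1)\,v\cdot(x_i,1)\geq1\},\qquad i\in[n],
\]
have a common point: shift the threshold of $H$ so that the labels stay the same and $w\cdot x_i\neq\theta$ for all $i$, and rescale $(w,-\theta)$.

Draw $i_1,i_2,\dots$ i.i.d.\ uniformly from $[n]$, independently of $\sigma$. Let $v_m$ be the point of least norm in $K_{i_1}\cap\dots\cap K_{i_m}$. Define $g^0=0\in\{0,1\}^n$ and, for $j\geq1$,
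\[
m_j=4^jq,\qquad g^j=\big(\ind\{v_{m_j}\cdot(x_i,1)>0\}\big)_{i=1}^n,\qquad\Delta^j=g^j-g^{j-1}.
\]

\underline{The increments are small.}
Fix $\sigma$ and let $m=m_j$. If $g^j$ and $h$ differ at $i_{m+1}$, then $v_m\notin K_{i_{m+1}}$, so deleting the last entry of the list $K_{i_1},\dots,K_{i_{m+1}}$ changes its minimizer. By Lemma~\ref{lem_basis}, at most $q$ entries of the list have this property. The entries are exchangeable, so the last one has it with probability at most $q/(m+1)\leq4^{-j}$. Since $i_{m+1}$ is uniform and independent of $g^j$,
\begin{equation}\label{eq_close}
\Ex\|g^j-h\|_1\leq4^{-j}n.
\end{equation}
This also holds for $j=0$. As $\Delta^j\in\{-1,0,1\}^n$, the triangle inequality gives $\Ex\|\Delta^j\|^2=\Ex\|\Delta^j\|_1\leq5\cdot4^{-j}n$.

\medskip
\underline{The increments take few values.}
Now fix $i_1,i_2,\dots$ and let $\sigma$ vary. By Lemma~\ref{lem_basis}, $g^j$ is determined by a set $B\subseteq[m_j]$ of size $q$ and the bits $h_{i_l}$, $l\in B$. Moreover, $g^j$ agrees with $h$ at $i_1,\dots,i_{m_j}$, so it determines $g^{j-1}$. Hence $\Delta^j$ takes at most
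\[
2^q\binom{m_j}q\leq(2e\,4^j)^q
\]
values.

\medskip
\underline{Summing the increments.}
For a fixed vector $\Delta$ and $\lambda>0$, we have $\Ex_\sigma e^{\lambda\sigma\cdot\Delta}=\prod_i\cosh(\lambda\Delta_i)\leq e^{\lambda^2\|\Delta\|^2/2}$. Summing over the possible values of $\Delta^j$, and then averaging over $i_1,i_2,\dots$, we obtain
\[
\Ex\exp\Big(\lambda\,\sigma\cdot\Delta^j-\tfrac{\lambda^2}2\|\Delta^j\|^2\Big)\leq(2e\,4^j)^q.
\]
Take $\lambda=2^j\sqrt{q/n}$. By Jensen's inequality,
\[
\Ex[\sigma\cdot\Delta^j]\leq\frac{q\ln(2e\,4^j)}\lambda+\frac\lambda2\cdot5\cdot4^{-j}n=2^{-j}\Big(\frac72+\ln2+j\ln4\Big)\sqrt{qn}.
\]
By \eqref{eq_close}, $\Ex[\sigma\cdot g^j]\to\Ex[\sigma\cdot h]$. Since $\sum_{j\geq1}2^{-j}=1$ and $\sum_{j\geq1}j2^{-j}=2$,
\[
\Ex[\sigma\cdot h]=\sum_{j\geq1}\Ex[\sigma\cdot\Delta^j]\leq\Big(\frac72+5\ln2\Big)\sqrt{qn}\leq7\sqrt{qn}.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop_pairs}}

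Define measures on $\R^d$ by $\mu_c(S)=\Psymb[x\in S,\ \text{cell }c]$ and $\hat\mu_c(S)=\Pn[x\in S,\ \text{cell }c]$. Taking $H=\R^d$ in \eqref{eq_rel} gives $0<\hat p_c\leq2p_c$. Let $E$ be either $\{(x_1,x_2):f(x_1)>f(x_2)\}$ or $\R^d\times\R^d$. Fixing either coordinate of $E$ leaves a set of the form $\{w\cdot x>\theta_j\}$, $\{w\cdot x\leq\theta_j\}$, $\emptyset$ or $\R^d$, and all of these lie in $\Hs$. By Fubini's theorem and \eqref{eq_rel},
\[
\big|(\hat\mu_c\otimes\hat\mu_{c'}-\mu_c\otimes\mu_{c'})(E)\big|
\leq\big|((\hat\mu_c-\mu_c)\otimes\hat\mu_{c'})(E)\big|+\big|(\mu_c\otimes(\hat\mu_{c'}-\mu_{c'}))(E)\big|
\leq3\varepsilon p_cp_{c'}.
\]
Write \eqref{eq_T} as $U/V$ with $V=\sum_{(c,c')\in T}p_cp_{c'}$, and write its empirical version as $\hat U/\hat V$ in the same way. Summing the last display over $T$, for the two choices of $E$, gives $|U-\hat U|\leq3\varepsilon V$ and $|V-\hat V|\leq3\varepsilon V$. Therefore
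\[
\bigg|\frac UV-\frac{\hat U}{\hat V}\bigg|\leq\frac{|U-\hat U|}V+\frac{\hat U}{\hat V}\cdot\frac{|V-\hat V|}V\leq6\varepsilon.
\]
Since $\Fairviol$ is a maximum of absolute differences of two such ratios, it changes by at most $12\varepsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{itemize}[leftmargin=*]
\item \textbf{Bound on $\MAE(f;\Psymb)$}

Let $\phi(r)=\min\{1,\max\{0,1-r\}\}$. This function is $1$-Lipschitz, and $\ind\{r\leq0\}\leq\phi(r)\leq\ind\{r\leq1\}$. To a threshold model we associate
\[
g(x,y)=\frac1{k-1}\sum_{j=1}^{k-1}\phi\big(y^j(w\cdot x-\theta_j)/\gamma\big)\in[0,1].
\]
The error $|f(x)-y|$ counts the indices $j$ for which exactly one of $f(x)>j$ and $y>j$ holds, and each such $j$ has $y^j(w\cdot x-\theta_j)\leq0$. Hence
\[
\MAE(f;\Psymb)\leq(k-1)\,\Ex g\qquad\text{and}\qquad\frac{k-1}n\sum_ig(x_i,y_i)\leq\widehat L^\gamma_\D(s,\boldsymbol\theta).
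\]
It remains to verify the hypothesis of Lemma~\ref{lem_sym} with $b=2\rho+1$, for points with $\|x_i\|\leq R$. A supremum of averages is at most the average of the suprema, so we may consider a single $j$. We may also assume $|\theta_j|\leq R\sqrt\nu+\gamma$, because clipping $\theta_j$ to this range changes no value of $\phi$.

For bounded real functions $F,r$ on any set and any $1$-Lipschitz $\psi$,
\[
\sup(F+\psi\circ r)+\sup(F-\psi\circ r)\leq\sup_{v,v'}\big(F(v)+F(v')+|r(v)-r(v')|\big)=\sup(F+r)+\sup(F-r),
\]
where the equality uses the symmetry in $v,v'$. Apply this for $i=1,\dots,n$ in turn, with all signs but $\sigma_i$ fixed. Here $r(w,\theta)=(w\cdot x_i-\theta)/\gamma$, $\psi(\cdot)=\phi(y_i^j\,\cdot)$, and $F$ is the sum of the other terms. We get
\begin{align*}
\Ex_\sigma\sup_{w,\theta}\sum_i\sigma_i\,\phi\big(y_i^j(w\cdot x_i-\theta)/\gamma\big)
&\leq\frac1\gamma\,\Ex_\sigma\sup_{w,\theta}\sum_i\sigma_i(w\cdot x_i-\theta)\\
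&=\frac{\sqrt\nu}\gamma\,\Ex_\sigma\Big\|\sum_i\sigma_ix_i\Big\|+(\rho+1)\,\Ex_\sigma\Big|\sum_i\sigma_i\Big|\leq(2\rho+1)\sqrt n,
\end{align*}
since $\Ex_\sigma\|\sum_i\sigma_ix_i\|^2\leq nR^2$ and $\Ex_\sigma(\sum_i\sigma_i)^2=n$.

\item \textbf{Bound on $\Fairviol(f;\Psymb)$}

Put $q=d+1$ and $\varepsilon=20\sqrt{(q+t)/(n\beta)}$. Violations lie in $[0,1]$, so we may assume $\varepsilon<1$. By Proposition~\ref{prop_pairs} and a union bound, it suffices to show that each cell $c$ satisfies \eqref{eq_rel} with probability at least $1-3e^{-t}$.

Chernoff's bound with $\eta=\sqrt{3t/(np_c)}<1$ shows that, with probability at least $1-2e^{-t}$,
\[
|\hat p_c-p_c|\leq\sqrt{3tp_c/n},\qquad\text{and hence}\qquad0<\hat p_c\leq2p_c.
\]
Condition on the set of indices of the datapoints in cell $c$, and suppose it is nonempty. These $n\hat p_c$ points are then i.i.d.\ from $\Psymb[\,\cdot\mid c]$. By Lemma~\ref{lem_sym}, Proposition~\ref{prop_half} and the closure of $\Hs$ under complements, with conditional probability at least $1-e^{-t}$,
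\[
\xi:=\sup_{H\in\Hs}\big|\Pn[x\in H\mid c]-\Psymb[x\in H\mid c]\big|\leq\frac{14\sqrt q+\sqrt{t/2}}{\sqrt{n\hat p_c}}.
\]
When both events occur, the left side of \eqref{eq_rel} is at most
\[
\hat p_c\,\xi+|\hat p_c-p_c|\leq\sqrt{\frac{p_c}n}\Big(14\sqrt{2q}+(1+\sqrt3)\sqrt t\Big)\leq20\sqrt{\frac{p_c(q+t)}n}\leq\varepsilon p_c.
\]
The second step is Cauchy--Schwarz with $392+(1+\sqrt3)^2<400$, and the third uses $p_c\geq\beta$. \hfill$\square$
\end{itemize}

\subsection{Proof of Corollary~\ref{cor_source}}

We apply each part of Theorem~\ref{thm_main} with failure probability $\delta/2$.

In part~(a), take $t=\ln(2/\delta)\geq\ln2$. Then $4\rho+2+\sqrt{t/2}\leq4(\rho+\sqrt t)\leq\sqrt{32(\rho^2+t)}$. By \eqref{eq_large}, $\rho^2+t\leq\rho^2\ln n+\ln(2(k-1)\rho/\delta)$. This gives the MAE bound.

In part~(b), take $t=\ln(6|\mathcal C|/\delta)$. For both notions $t\leq2u$, so $d+1+t\leq2(d+u)$. The deviation of $\Fairviol$ is therefore at most $240\sqrt2\,\Gamma\leq340\,\Gamma\leq Mk^2\,\Gamma$. This gives the DP bound and the EO bound. \hfill$\square$

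\end{document}
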